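# Narrowest Exchangeable Decompositions: A Divisibility Law and a Complexity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An exchangeable decomposition splits the variables of a distribution into interchangeable tuples, and inference is tractable when the tuples have bounded width. One distribution can have many such decompositions. We ask how they constrain each other and whether the narrowest can be found. We prove that a distribution on $n$ variables with decompositions of widths $p$ and $q$ has one of width $\gcd(p,q)$ whenever $pq<n$. This condition is exact: for $pq\ge n$ there is always a counterexample, unless one width divides the other. We also show that the narrowest decomposition can be computed from the symmetry group in polynomial time whenever its width is below $n^{2/3}$. For every $\varepsilon>0$, the problem is NP-hard for widths up to $n^{2/3+\varepsilon}$.

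## Introduction

The cost of exact inference in a graphical model is governed by the width of a tree decomposition. A model has many tree decompositions, and a large literature studies the narrowest one. Finding it is NP-hard (Arnborg, Corneil, and Proskurowski 1987), but takes linear time when its width is bounded (Bodlaender 1996).

Niepert and Van den Broeck (2014) introduced a counterpart based on symmetry. An *exchangeable decomposition* of width $w$ splits the variables into tuples of length $w$ that can be permuted without changing the distribution. Given such a decomposition of bounded width, and an efficient way to evaluate full states, they compute marginals and most probable explanations in polynomial time. In their applications, the decomposition is read off the syntax of a relational model. However, a distribution can have several decompositions, with different widths and unrelated tuples. The choice matters, because the degree of their polynomial is exponential in $w$.

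We ask how the decompositions of one distribution constrain each other. Suppose that twelve variables can be split into six interchangeable pairs and also, in any manner, into four interchangeable triples. We will see that they must then be fully exchangeable. Six variables that split into three pairs and into two triples need not be. Our first result is the general law: widths $p$ and $q$, neither dividing the other, force width $\gcd(p,q)$ exactly when the number $n$ of variables exceeds $pq$. Hence the smallest width divides every other width that is not too large.

Our second result concerns computation. Niepert and Van den Broeck suggested that group-theoretic algorithms might discover decompositions. We determine how far this is possible. From generators of the symmetry group, one polynomial-time algorithm finds decompositions of every width below $n^{2/3}$, and the exponent $2/3$ is optimal unless P = NP. By comparison, treewidth is NP-hard already at width $n^{\varepsilon}$, as one sees by adding isolated vertices. We illustrate both results with Markov logic networks.

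## Decompositions and Symmetry Groups

Let $\Pr$ be a distribution on a set $\mathbf X$ of $n$ binary variables, which we also call *points*. The permutations of $\mathbf X$ that preserve $\Pr$ form its symmetry group $\mathrm{Aut}(\Pr)$. Our positive results use only this group, so they hold equally for variables with other ranges. We write $[k]=\{1,\dots,k\}$.

**Definition 1 (Exchangeability Width).** An *exchangeable decomposition* of width $w$ partitions $\mathbf X$ into $k=n/w$ ordered $w$-tuples, its *components*, such that every permutation of the components preserves $\Pr$. The *exchangeability width* of $\Pr$ is the smallest width of such a decomposition.

Our examples are Markov networks, written as
$$\Pr(\mathbf x)\propto\exp\Big(\sum_{S\neq\emptyset}\theta_S\prod_{i\in S}x_i\Big).$$
The coefficients $\theta_S$ are determined by $\Pr$. The symmetries are therefore exactly the permutations that preserve the coefficients.

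### Frames

We first restate decompositions in the language of groups.

**Definition 2 (Frame).** A *$k$-frame* on a set is an action of $\mathrm{Sym}(k)$ in which every orbit is *natural*, that is, isomorphic to $[k]$. We identify it with the resulting permutation group $F$. The image of $\mathrm{Alt}(k)$ is denoted $F^+$, and the images of transpositions are *swaps*. The frame is *admissible* for a group $H$ if $F^+\le H$.

A distribution has a decomposition of width $n/k$ if and only if $\mathrm{Aut}(\Pr)$ contains a $k$-frame on $\mathbf X$. The $i$-th component consists of the $i$-th point of each orbit.

**Proposition 1.** *Let $F$ be a $k$-frame with $k\ge4$.*

*(a) If $F$ permutes a family of disjoint nonempty blocks, then each block is either preserved by all of $F$ ("fixed") or lies in a natural orbit of $k$ blocks ("moved"). A fixed block has at least $k$ points. An element of $F$ that preserves a moved block fixes it pointwise.*

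*(b) Every set, and every partition of a set, that is invariant under $F^+$ is invariant under $F$.*

*Proof.* The stabilizer of a block contains the stabilizer of each of its points, which is a maximal subgroup $\mathrm{Sym}(k-1)$. It therefore equals that subgroup or $F$, which gives (a). Any two points are fixed by a common swap. Hence $F$ and $F^+$ have the same orbits on ordered pairs, which gives (b). ∎

### Results on Permutation Groups

We use the following published results. Several depend on the classification of finite simple groups.

**(G1)** Let $r\ge18$ and $1\le j\le4$. A subgroup of $\mathrm{Alt}(r)$ of index less than $\binom rj$ lies between the pointwise and the setwise stabilizer of a set of fewer than $j$ points (Dixon and Mortimer 1996, Theorem 5.2A).

**(G2)** Let $H$ be a permutation group on $n$ points, and let $\phi:H\to\mathrm{Sym}(r)$ be a homomorphism whose image contains $\mathrm{Alt}(r)$. Call a point $x$ *unaffected* if $\phi(H_x)\ge\mathrm{Alt}(r)$, where $H_x$ is its stabilizer. If $r>\max\{8,2+\log_2n\}$, then the image of the pointwise stabilizer of all unaffected points contains $\mathrm{Alt}(r)$. In particular, some point is affected (Babai 2016, Theorem 1.3.1).

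**(G3)** A primitive group $P$ has *Johnson type* if $\mathrm{Alt}(m)^t\le P\le\mathrm{Sym}(m)\wr\mathrm{Sym}(t)$, acting on $t$-tuples of $j$-subsets of $[m]$ with $1\le j\le m/2$. In any other primitive group of degree $d$, an involution fixes at most $d/\sqrt3$ points (Burness and Guralnick 2022, Corollary 2). Such a group has order at most $d^{1+\log_2d}$, except for four Mathieu groups (Maróti 2002, Theorem 1.1).

**(G4)** For permutation groups given by generators, one can compute in deterministic polynomial time orders, pointwise stabilizers, kernels of actions, commutator subgroups, intersections of normal subgroups, chief series, and centralizers of chief factors. One can also test membership and the simplicity of a quotient (Kantor and Luks 1990; Seress 2003).

We also use that, for $k\ge5$, the group $\mathrm{Alt}(k)$ is simple and acts trivially on any set of fewer than $k$ points.

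## Combining Decompositions

Two decompositions need not be aligned in any way. We will show that the group they generate nevertheless arranges the variables in rows that both of them respect. This rests on three lemmas, whose proofs are in the appendix.

**Lemma 2.** *Let $k\ge6$. A primitive group of degree $r<k^2$ that contains a $k$-frame contains $\mathrm{Alt}(r)$.*

### Arrays

Suppose that a set of points is labeled as $\Gamma=[r]\times B$, with *rows* $\{i\}\times B$. For $\pi\in\mathrm{Sym}(r)$, the *row permutation* $\bar\pi$ maps $(i,b)$ to $(\pi(i),b)$ and fixes all points outside $\Gamma$.

**Definition 3 (Array).** The labeled set $\Gamma$ is an *array* of a group $H$ if $H$ permutes its rows and contains $\bar\pi$ for every even $\pi$.

**Definition 4 (Row Action).** A homomorphism $\phi:H\to\mathrm{Sym}(r)$ whose image contains $\mathrm{Alt}(r)$ is a *row action* if, for every point $x$, the group $\phi(H_x)$ either contains $\mathrm{Alt}(r)$, or fixes some $i\in[r]$ and contains $\mathrm{Alt}([r]\setminus\{i\})$. In the second case, $x$ *belongs to row $i$*.

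**Lemma 3.** *Let $H$ have degree $n$, and let $\phi$ be a row action with $r/2>\max\{8,2+\log_2n\}$. Then its rows can be labeled, in polynomial time, so that they form an array of $H$.*

A permutation $g$ that permutes the rows acts as $g(i,b)=(\pi(i),g_i(b))$. We call the permutations $g_i$ of $B$ its *twists*. For $m\in\mathrm{Sym}(B)$, let $m^{(i)}$ apply $m$ in row $i$ and fix everything else. For a $g$-invariant set $U$, let $g|_U$ agree with $g$ on $U$ and fix everything else. The next lemma removes the twists from a frame.

**Lemma 4.** *Let $\Gamma=[r]\times B$ be an array of $H$ with $r\ge6$, and let $M=\{m: m^{(1)}(m^{-1})^{(2)}\in H\}$.*

*(a) If $g\in H$ permutes the rows evenly and fixes two rows pointwise, then its twists lie in $M$. The set $M$ is a group, and $m^{(i)}\in H$ for all $m\in[M,M]$ and all $i$.*

*(b) Let $F$ be an admissible $k$-frame with $k\ge6$, and let $U$ be the union of its moved rows. If a swap $\tau$ of $F$ induces $\pi$ on the rows, then $\bar\pi^{-1}\,\tau|_U\in H$.*

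### The Divisibility Law

**Theorem 5.** *Let $p$ and $q$ be divisors of $n$, neither dividing the other. The following are equivalent.*

1. *Every distribution on $n$ variables with exchangeable decompositions of widths $p$ and $q$ has one of width $\gcd(p,q)$.*
2. *$pq<n$.*

*Proof.* Assume $p<q$. Put $k=n/p$, $l=n/q$ and $L=\mathrm{lcm}(k,l)$. Then $k>l$, $l\nmid k$, $L\ge2k$ and $n/L=\gcd(p,q)$. The condition $pq<n$ is equivalent to $n<kl$.

Suppose first that $n\ge kl$. Arrange $kl$ variables in a $k\times l$ grid. Give coefficient 1 to pairs in the same row and coefficient 2 to pairs in the same column, and add $n-kl$ variables without interactions. The symmetry group is $\mathrm{Sym}(k)\times\mathrm{Sym}(l)\times\mathrm{Sym}(n-kl)$. It contains a $k$-frame and an $l$-frame, since $k$ and $l$ divide $n-kl$. An $L$-frame would act faithfully on the grid, which is impossible because $L!>k!\,l!$.

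Now suppose that $n<kl$. Let $H$ be generated by a $k$-frame $F_1$ and an $l$-frame $F_2$. We find an $L$-frame in $H$. Let $d=\gcd(k,l)$. Since $L=kl/d$ divides $n$, we have $d\ge2$. Moreover, $l\ge2d$ and $k\ge3d$.

*Step 1: each orbit has an alternating or symmetric quotient.* Let $O$ be an orbit of $H$. Partition it into $r\ge2$ blocks on which $H$ acts primitively, and call this action $\phi$. One of the two frames moves a block. If $F_2$ does, then $r\ge l$, so the blocks have fewer than $k$ points and $F_1$ moves them too. Thus $F_1$ moves a block in either case. It follows that $r\ge k$ and that the blocks have fewer than $l$ points. By Proposition 1, both frames move every block. Hence $L$ divides $r$, and Lemma 2 gives $\phi(H)\ge\mathrm{Alt}(r)$.

If $d=2$, then $n=L=r$, so $H\ge\mathrm{Alt}(n)$. In this case $p$ and $q$ are coprime. The swaps of the two frames are products of $p$ and of $q$ transpositions, so one of them is odd. Hence $H=\mathrm{Sym}(n)$, and we are done. From now on $d\ge3$, so $l\ge6$ and $k\ge9$.

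*Step 2: the variables split into arrays.* We have $r\ge2k\ge18$. For each point $x$, the index of $\phi(H_x)\cap\mathrm{Alt}(r)$ in $\mathrm{Alt}(r)$ is at most $n<k^2<\binom r2$. By (G1), this subgroup is $\mathrm{Alt}(r)$ or the stabilizer of some $i$. In the latter case $\phi(H_x)$ normalizes it and so fixes $i$. Thus $\phi$ is a row action. Since $r/2\ge k>\max\{8,2+2\log_2k\}$, Lemma 3 gives an array containing $O$.

Repeat this with an uncovered orbit until all points are covered. The arrays obtained are disjoint. Indeed, let $\Gamma'$, with $r'$ rows, come from an orbit $O'$ outside an earlier array $\Gamma$ with $r$ rows. The even row permutations of $\Gamma$ fix $O'$ pointwise, so they preserve every row of $\Gamma'$. If the arrays shared a point, the rows of $\Gamma'$ would have at least $r$ points. This would give $n\ge rr'>k^2$.

*Step 3: the signs agree.* Let the arrays $\Gamma_j$ have $r_j$ rows. Split the rows of each array into groups of $L$, and let $\mathrm{Sym}(L)$ act on all groups simultaneously by row permutations. This is an $L$-frame $F$ with $F^+\le H$. A swap of $F$ has the form $\prod_j\bar\rho_j$, where $\rho_j$ is a product of $r_j/L$ transpositions. It remains to show that this swap lies in $H$.

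The numbers $L/k$ and $L/l$ are coprime, so one of them is odd. Suppose it is $L/k$; the other case is the same with $F_2$ in place of $F_1$. A swap $\tau\in F_1$ induces on the rows of $\Gamma_j$ a product $\pi_j$ of $r_j/k$ transpositions. Thus $\pi_j$ and $\rho_j$ have the same sign. Since $\tau=\prod_j\tau|_{\Gamma_j}$ lies in $H$, Lemma 4(b) gives $\prod_j\bar\pi_j\in H$. Multiplying by even row permutations gives $\prod_j\bar\rho_j\in H$. ∎

The exchangeability width therefore determines all widths in a large range.

**Corollary 6.** *Let $\Pr$ have exchangeability width $w$, and let $q<n/w$ divide $n$. Then $\Pr$ has a decomposition of width $q$ if and only if $w$ divides $q$.*

*Proof.* If $w$ divides $q$, merge the components in groups of $q/w$. Conversely, a decomposition of width $q$ yields one of width $\gcd(w,q)$, which equals $w$ by minimality. ∎

### Markov Logic Case Study

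A Markov logic network (MLN) is a set of weighted first-order formulas (Richardson and Domingos 2006). Its variables are the ground atoms over a finite domain. The log-probability of a state is, up to a constant, the total weight of the satisfied ground formulas.

A monadic MLN with $P$ predicates has a decomposition of width $P$, with one component per constant (Niepert and Van den Broeck 2014, Theorem 5). This need not be the narrowest. For example, consider
$$\begin{aligned}
1\quad&\mathtt{Smokes}(x)\wedge\mathtt{Smokes}(y)\\
1\quad&\mathtt{Drinks}(x)\wedge\mathtt{Drinks}(y)\\
2\quad&\mathtt{Smokes}(x)\wedge\mathtt{Drinks}(y).
\end{aligned}$$
The total weight is the square of the number of true atoms, so the exchangeability width is one. Corollary 6 with $q=P$ shows which improvements are possible.

**Corollary 7.** *If a monadic MLN has more constants than predicates, its exchangeability width divides the number of predicates.*

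With a prime number of predicates, such a model is either fully exchangeable or its syntactic decomposition is optimal. The assumption on the domain cannot be dropped. Take two constants, three predicates, and the formulas $Q_i(x)\wedge Q_j(x)$ for $i<j$ and $Q_i(x)\wedge Q_i(y)$, all of weight one. The symmetry group is that of the $2\times3$ grid above, and the exchangeability width is two.

## Finding the Narrowest Decomposition

The divisibility law can fail once widths reach $\sqrt n$, because a grid can be decomposed into rows or into columns. An algorithm then faces choices, and these interact through the signs of the swaps. We show that below width $n^{2/3}$ the choices are governed by linear equations modulo two. Beyond that width, they can encode satisfiability.

### Widths below $n^{2/3}$

**Theorem 8.** *There is a deterministic polynomial-time algorithm that, given generators of a permutation group $G$ on $n$ points and a divisor $w<n^{2/3}$ of $n$, finds an $(n/w)$-frame in $G$ or reports that none exists. In particular, a narrowest decomposition can be computed from generators of $\mathrm{Aut}(\Pr)$ in polynomial time whenever its width is below $n^{2/3}$.*

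*Proof.* Let $k=n/w$, so that $n<k^3$. All frames in this proof are $k$-frames. If $k$ is below an absolute constant $k_0$, we search exhaustively.

Otherwise, the appendix shows how to compute a normal subgroup $R$ of $G$ and a list of arrays of $R$, whose row partitions are permuted by $G$. Every frame in $G$ is admissible for $R$, and no such frame exists unless the arrays cover all points. Join two arrays if they overlap, and call the union of a connected class of arrays a *cluster*. The group $R$ is the direct product of its restrictions $R_C$ to the clusters $C$.

A frame on $C$ is *normal* if it is admissible for $R_C$ and its swaps normalize $R_C$. The *class* of an admissible frame is the coset $\tau R_C$, which is the same for all its swaps $\tau$. Its *profile* lists the number of moved rows in each array. The appendix also proves the following.

> (∗) On each cluster, the class of a normal frame is determined by its profile. At most two such classes occur, and a normal frame from each can be found in polynomial time.

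Let $G_0$ be the subgroup of $G$ that preserves each row partition. By Proposition 1(b), every frame in $G$ lies in $G_0$. Since $R$ is normal in $G$, such a frame restricts to a normal frame on each cluster. Conversely, one normal frame per cluster gives a frame $F$ on all points with $F^+\le R$. It lies in $G$ exactly when its swap lies in $G_0$, and this depends only on the chosen classes.

If some cluster has no normal frame, we stop. Otherwise, let $\tau_C$ and $\tau'_C$ be swaps representing its classes, equal if there is only one class, and extended by the identity outside $C$. Let $\hat G$ be generated by $G_0$ and all these swaps. It normalizes $R$ and preserves each row partition. Conjugation by $\hat G$ therefore maps a normal frame to a normal frame with the same profile. By (∗), the cosets $\tau_CR$ and $\tau'_CR$ are central in $\hat G/R$, and they have order at most two.

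Put $t=\prod_C\tau_C$ and $d_C=\tau_C\tau'_C$. We need a set $S$ of clusters with $t\prod_{C\in S}d_C\in G_0$. By the previous paragraph, it exists if and only if $t$ lies in the group generated by $G_0$ and all $d_C$. This is a membership test. Further membership tests decide, one cluster at a time, whether to put $C$ in $S$. ∎

### Widths above $n^{2/3}$

**Theorem 9.** *Fix $\varepsilon>0$. It is NP-complete to decide whether a pairwise Markov network with integer coefficients has exchangeability width at most $w$, even if $w\le n^{2/3+\varepsilon}$ and generators of its symmetry group are supplied.*

*Proof.* A decomposition can be verified by comparing coefficients. For hardness we reduce from positive one-in-three satisfiability (Schaefer 1978). An instance consists of $m$ three-element subsets, or clauses, that cover a set $V$. The question is whether some subset of $V$ meets every clause exactly once.

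Let $k=\max\{5,m^{\lceil1/\varepsilon\rceil}\}$. Create a variable $X_{c,\alpha}$ for each clause $c$ and each map $\alpha:c\to[k]$. Then $n=mk^3$, and we set
$$w=mk^2=m^{1/3}n^{2/3}\le n^{2/3+\varepsilon}.$$
Give $X_{c,\alpha}$ a coefficient that identifies $c$. Give each pair $X_{c,\alpha},X_{c',\alpha'}$ a coefficient that identifies the set $\{v\in c\cap c':\alpha(v)=\alpha'(v)\}$.

A symmetry preserves the variables of each clause. For each $v$, it also permutes the $k$ blocks $\{X_{c,\alpha}:v\in c,\ \alpha(v)=i\}$, where $i\in[k]$. Hence the symmetry group is $\mathrm{Sym}(k)^V$, acting coordinatewise. It contains no $k'$-frame with $k'>k$, because $\mathrm{Alt}(k')$ acts trivially on $k$ blocks. So the width is at most $w$ exactly when the group contains a $k$-frame.

By Proposition 1, a $k$-frame acts on the blocks of each $v$ either naturally or trivially. If no coordinate of a clause is natural, its variables are fixed. If two are natural, some orbit has at least $k(k-1)$ points. Thus the natural coordinates meet every clause exactly once. Conversely, letting $\mathrm{Sym}(k)$ act naturally on the coordinates in a solution, and trivially on the others, gives a $k$-frame. ∎

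### Markov Logic Case Study

The grounding of a fixed quantifier-free MLN has factors of bounded size, so its coefficients $\theta_S$ are computable in polynomial time. For such models, the symmetry group need not be supplied.

**Corollary 10.** *In a Markov network with rational weights and factors of bounded size, a decomposition of any given width $w<n^{2/3}$ can be found, if one exists, in quasipolynomial time. For fixed $w$, it can be found in polynomial time.*

*Proof.* The symmetry group is the automorphism group of the hypergraph colored by the coefficients. Generators can be found with polynomially many graph isomorphism tests (Mathon 1979), each taking quasipolynomial time (Babai 2016). For fixed $w$, test instead the $O(n^{2w})$ involutions that move exactly $2w$ variables. Those that are symmetries generate a group containing every $(n/w)$-frame in $\mathrm{Aut}(\Pr)$. In both cases, apply Theorem 8. ∎

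For these models, the tractability theorem of Niepert and Van den Broeck (2014, Theorem 4) thus needs only the existence of a decomposition of bounded width.

When $w$ grows, graph isomorphism cannot be avoided. Given two connected graphs on $w$ vertices, take $w$ copies of the first and one of the second, with coefficient one on each edge. If the graphs are isomorphic, there is a decomposition of width $w$. If not, the last copy is an invariant set of $w$ points, so there is no $(w+1)$-frame.

## Discussion and Conclusion

Theorem 5 is an inference rule for exchangeability: two statements imply a third under an exact side condition. It applies unchanged to marginal and conditional distributions. Its form recalls the theorem of Fine and Wilf (1965) that a sufficiently long word with periods $p$ and $q$ has period $\gcd(p,q)$. There, both periods refer to one ordering of the positions, whereas two decompositions can be placed arbitrarily. We know of no earlier result of this kind for exchangeability.

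Frames appear in constraint solving as *row interchangeability*. Devriendt et al. (2016) and Anders, Brenner, and Rattan (2024) give practical detection procedures, without a guarantee of finding a frame in every group that contains one. Theorem 8 provides this guarantee for frames that cover all variables. Lubiw (1981) proved that it is NP-complete to decide whether a graph has a fixed-point-free automorphism of order two, which is the case $w=n/2$. Theorem 9 lowers this to the optimal exponent. Holtzen, Millstein, and Van den Broeck (2019) perform inference with arbitrary symmetry groups and no decomposition, but require the evidence to be invariant.

The group-theoretic methods have clear precedents. Babai, Beals, and Takácsi-Nagy (1992) used the structure of permutation groups to bound the complexity of highly symmetric Boolean functions. Lemma 3 combines Babai's theorem (G2) with the classical commutator argument of Bochert.

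Our algorithm establishes a complexity bound, and its constants are too large for direct use. It remains open whether the divisibility law has an approximate version with polynomial loss, and which further rules govern three or more wide decompositions.

## Appendix

### Proof of Lemma 2

A swap fixes a fraction $1-2/k>1/\sqrt3$ of the points. By (G3), the group has Johnson type, and $r=\binom mj^t$. From $2^t\le r<k^2<2^k$ we get $t<k$. Hence $F^+$ lies in $\mathrm{Sym}(m)^t$, which forces $m\ge k$. Now $k^t\le r<k^2$ gives $t=1$.

Suppose that $j\ge2$. A swap is an involution of $[m]$. It moves every $j$-set that contains exactly one point of a given 2-cycle. Therefore
$$\frac2k\ \ge\ \frac{2j(m-j)}{m(m-1)}\ \ge\ \frac{4(m-2)}{m(m-1)},$$
that is, $k\le\binom m2/(m-2)$. Since $\binom m2\le(m-2)^2$ for $m\ge6$, we obtain $k^2\le\binom m2\le r$, a contradiction. So $j=1$. ∎

### Proof of Lemma 3

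The rows are permuted by $H$ according to $\phi$, and they are nonempty by (G2). Choose $I,J\subseteq[r]$ of size at least $r/2$ with $I\cup J=[r]$ and $I\cap J=\{1\}$. Restrict $\phi$ to $\phi^{-1}(\mathrm{Alt}(I))$, viewed as a map onto $\mathrm{Alt}(I)$. Every point outside the rows in $I$ is unaffected by this map. By (G2), for each $i\in I\setminus\{1\}$ there is an element $g_i\in H$ that is supported on the rows in $I$ and maps row 1 to row $i$. Choose $h_j$ in the same way for $j\in J\setminus\{1\}$. These elements can be found by computing pointwise stabilizers.

Let $B$ be row 1. For $b\in B$, label the points $b$, $g_i(b)$ and $h_j(b)$ as $(1,b)$, $(i,b)$ and $(j,b)$. On the support of $h_j$, the element $g_i$ agrees with $\overline{(1\,i)}$. Hence
$$g_ih_jg_i^{-1}h_j^{-1}=\overline{(1\,i)}\;h_j\,\overline{(1\,i)}\,h_j^{-1}=\overline{(1\,i)}\;\overline{(j\,i)}.$$
So $H$ contains a row 3-cycle on each triple $\{1,i,j\}$. A transitive group generated by 3-cycles is alternating, so $H$ contains all even row permutations. ∎

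### Proof of Lemma 4

Conjugation by even row permutations shows that $M$ is unchanged if rows 1 and 2 in its definition are replaced by any two distinct rows.

(a) Let $g$ induce the even permutation $\pi$ and fix rows $j,j'$ pointwise. Then $h=\bar\pi^{-1}g\in H$ preserves every row and has the same twists as $g$. For any other row $i$, put $c=\overline{(i\,j\,j')}$. Then
$$h\,c\,h^{-1}c^{-1}=g_i^{(i)}\,(g_i^{-1})^{(j)},$$
so $g_i\in M$.

For $m,m'\in M$, consider $m^{(1)}(m^{-1})^{(2)}$ and $m'^{(1)}(m'^{-1})^{(3)}$. Their product fixes rows 4 and 5 pointwise and has the twist $mm'$, so $M$ is a group. Their commutator is $[m,m']^{(1)}$, which proves the last claim.

(b) By Proposition 1(b), $F$ permutes the rows. We may assume $U\ne\emptyset$. The involution $\tau$ has mutually inverse twists on any two rows that it exchanges, and it fixes the other rows in $U$ pointwise. Hence
$$\bar\pi^{-1}\,\tau|_U=\prod_{(i\,j)}\tau_i^{(i)}\,(\tau_i^{-1})^{(j)},$$
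where the product runs over the 2-cycles of $\pi$. Let $\tau'$ be the swap of a transposition disjoint from that of $\tau$. Then $\tau\tau'\in F^+\le H$ permutes the rows evenly and fixes at least $k-4\ge2$ rows pointwise. It has the same twists as $\tau$ on the rows that $\tau$ exchanges. By (a), these twists lie in $M$, so each factor lies in $H$. ∎

### Continued Proof of Theorem 8

Choose $k_0\ge18$ such that every $k\ge k_0$ satisfies $k/2>2+3\log_2k$ and $k^3<\binom k4$, and such that $k!/2$ exceeds both $(k^3)^{1+3\log_2k}$ and the orders of the Mathieu groups. Assume $k\ge k_0$. We first construct $R$ and its arrays.

**Lemma 11.** *Let $H$ have degree less than $k^3$. In polynomial time one can compute a normal subgroup $R$ of $H$ and arrays of $R$, each with at least $k$ rows, such that:*

1. *every frame admissible for $H$ is admissible for $R$;*
2. *$R$ is generated by the $R$-conjugates of the row 3-cycles of the arrays;*
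3. *$H$ permutes the row partitions of the arrays;*
4. *for any two different arrays, $R$ is transitive on the pairs consisting of one row from each.*

*Proof.* Start with $R=H$. Call a maximal normal subgroup $N$ of $R$ *good* if it is the kernel of a row action onto $\mathrm{Alt}(r)$ for some $r\ge k$. We claim that if a frame $F$ is admissible for $R$ and $F^+\not\le N$, then $N$ is good.

The simple group $T=R/N$ contains a copy of $\mathrm{Alt}(k)$. Stabilize the points one at a time. The images of these stabilizers descend from $T$ to the trivial group, and the first proper one has index less than $k^3$. So $T$ has a faithful primitive action of degree less than $k^3$. By (G3) and the choice of $k_0$, this action has Johnson type. As $T$ is simple, $T\cong\mathrm{Alt}(r)$ with $r\ge k$. Let $\phi:R\to\mathrm{Alt}(r)$ be the quotient map. It is injective on $F^+$.

By (G1), each $\phi(R_x)$ lies between the pointwise and setwise stabilizers of a set of $j\le3$ elements of $[r]$. If always $j\le1$, then $\phi$ is a row action. Otherwise, some orbit of $R$ maps equivariantly onto the $j$-subsets of $[r]$, with $j\in\{2,3\}$. Every such subset is then preserved by a point stabilizer $\mathrm{Alt}(k-1)$ of $F^+$, which must fix it pointwise. Hence any two elements of $[r]$ are fixed by a common $\mathrm{Alt}(k-1)$. Take $y\in[r]$ moved by $F^+$. By maximality, its stabilizer in $F^+$ is exactly one of these subgroups. That subgroup then fixes all of $[r]$, contradicting injectivity. This proves the claim.

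Replace $R$ by the intersection of $[R,R]$ with all maximal normal subgroups that have a nonabelian quotient and are not good. Repeat until nothing changes. Property 1 is preserved, by the claim and because $F^+$ is perfect. Conjugation by $H$ preserves goodness, so $R$ remains normal in $H$. Each change at least halves $|R|$. At the end, every maximal normal subgroup of $R$ is good, and Lemma 3 turns each into an array.

These steps take polynomial time by (G4). The maximal normal subgroups with nonabelian quotient occur among the centralizers of the factors of a chief series. By (G1) and (G2), such a subgroup $N$ is good exactly when $|R:N|=r!/2$ with $r\ge k$, each $R$-orbit splits into one or $r$ orbits of $N$, and the latter occurs. The action on these $r$ orbits gives $\phi$.

The conjugates in property 2 generate a normal subgroup that lies in no good $N$, so they generate $R$. Property 3 holds because $N$ determines its rows: $x$ and $y$ share a row exactly when $R_xN=R_yN\ne R$. Property 4 holds because $R$ maps onto $R/N\times R/N'$ for distinct maximal normal subgroups $N,N'$. ∎

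By property 2, $R$ fixes all points outside the arrays and is the direct product of its restrictions to the clusters. With $H=G$, this gives the setting used in the main text. Before proving (∗), we treat groups with short orbits.

**Lemma 12.** *Let $H$ have degree less than $k^3$ and all orbits shorter than $k^2$. In polynomial time one can find an admissible frame or report that none exists. If $\tau,\tau'$ are swaps of admissible frames, then $\tau H=\tau'H$.*

*Proof.* Apply Lemma 11. By property 4, an $R$-orbit shared by two arrays would have at least $k^2$ points, so the arrays are disjoint. Suppose that an admissible frame exists. Then the arrays cover all points. Each $R$-orbit meets each row in fewer than $k$ points, so the frame moves every row. Hence $k$ divides each number $r_j$ of rows. Conversely, if the arrays cover all points and $k$ divides every $r_j$, then row permutations form an admissible frame.

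By Lemma 4(b), a swap of any admissible frame lies in $(\prod_j\bar\pi_j)R$, where $\pi_j$ has sign $(-1)^{r_j/k}$. This coset does not depend on the frame. ∎

We now prove (∗) for a cluster $C$. Note that whether an admissible frame is normal depends only on its class.

**Case 1: $C$ contains at least two arrays.** Let $F$ be admissible for $R_C$, and let two arrays share an $R$-orbit $O$. By property 4, their rows cut $O$ into cells of equal size, one for each pair of rows. There are at least $k^2$ cells, so each has fewer than $k$ points, and $F$ fixes none of them. Thus $F$ moves every row of one of the two arrays. If it also moved a row of the other, some orbit of cells would have length $k(k-1)$, contrary to Proposition 1. So one array is *active*, with all rows moved, and the other has all rows fixed.

The active arrays therefore form one side of a bipartition of the connected overlap graph. This leaves at most two profiles. Fix one of them. Its active arrays are disjoint. Let $W$ be the rest of $C$, and let $Q$ consist of the elements of $R_C$ that are supported on $W$ and preserve every row of every array. The orbits of $Q$ lie within rows, so they have at most $n/k<k^2$ points.

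Let $\tau,\tau'$ be swaps of admissible frames with this profile. They induce permutations of equal sign on the rows of each active array $\Gamma$. Lemma 4(b) therefore gives
$$(\tau\tau')|_\Gamma\in R_C.$$
When both swaps come from the same frame $F$, we also have $\tau\tau'\in R_C$, and so $(\tau\tau')|_W\in Q$. Hence the restriction of $F$ to $W$ is admissible for $Q$. Lemma 12 now gives $(\tau\tau')|_W\in Q$ for swaps from different frames as well. Thus $\tau\tau'\in R_C$, and the profile determines the class.

To construct a frame with this profile, check that $k$ divides the number of rows of each active array, and apply Lemma 12 to $Q$ on $W$. Both steps succeed if the profile occurs. Combine the resulting frame on $W$ with row permutations on the active arrays, and keep the result if it is normal.

**Case 2: $C$ is a single array $[r]\times B$.** Here $|B|<k^2$. Let $M$ be as in Lemma 4, for $H=R_C$. Each conjugate of a row 3-cycle fixes $r-3$ rows pointwise. By property 2 and Lemma 4(a), all twists of all elements of $R_C$ lie in $M$. In particular, $M$ is generated by the twists of the generators of $R_C$, so it is computable.

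If an admissible frame $F$ fixes a row, its action on that row is a frame on $B$ that is admissible for $M$. Since $F^+$ is perfect, it is admissible for $[M,M]$. Apply Lemma 12 to $[M,M]$. If there is no such frame on $B$, then every admissible frame on $C$ moves all rows. One exists exactly when $k$ divides $r$, in which case it can be built from row permutations, and Lemma 4(b) shows that there is only one class.

Otherwise, fix such a frame on $B$, with a swap $u$. For each integer $a$ with $0\le a\le r/k$, let $F_a$ act by row permutations on the first $ak$ rows and by this frame on each remaining row. It is admissible by Lemma 4(a).

Consider any admissible frame on $C$. Let it move $ak$ rows and fix the set $I$ of remaining rows, and let one of its swaps induce $\pi$ on the rows. Apply Lemma 4(b) to the moved rows, and Lemmas 12 and 4(a) to each fixed row. They show that its class is
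$$\bar\pi\,u^I R_C,\qquad\text{where } u^I=\prod_{i\in I}u^{(i)}.$$
Here $\pi$ has sign $(-1)^a$, and $|I|=r-ak$.

If $u\in M$, then $u^J\in R_C$ whenever $|J|$ is even. The class then depends only on the parities of $a$ and $|I|$, and hence only on the parity of $a$.

If $u\notin M$, suppose that both fixed and moved rows occur. Take an even row permutation that sends a moved row to a fixed row. Its conjugate by $\bar\pi u^I$ has the twist $u$ and so lies outside $R_C$. Thus the frame is not normal. A normal frame therefore has $a=0$ or $ak=r$, and each possibility gives one class.

In both situations, at most two classes of normal frames occur, and the profile determines the class. Each is represented by one of the frames $F_a$, which we can test for normality. This proves (∗) and completes the proof of Theorem 8. ∎

## References

Anders, M.; Brenner, S.; and Rattan, G. 2024. Satsuma: Structure-based symmetry breaking in SAT. In *Proceedings of SAT*.

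Arnborg, S.; Corneil, D. G.; and Proskurowski, A. 1987. Complexity of finding embeddings in a $k$-tree. *SIAM Journal on Algebraic and Discrete Methods* 8.

Babai, L. 2016. Graph isomorphism in quasipolynomial time. arXiv:1512.03547, second version.

Babai, L.; Beals, R.; and Takácsi-Nagy, P. 1992. Symmetry and complexity. In *Proceedings of STOC*.

Bodlaender, H. L. 1996. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing* 25.

Burness, T. C., and Guralnick, R. M. 2022. Fixed point ratios for finite primitive groups and applications. *Advances in Mathematics* 411. arXiv:2112.03967.

Devriendt, J.; Bogaerts, B.; Bruynooghe, M.; and Denecker, M. 2016. Improved static symmetry breaking for SAT. In *Proceedings of SAT*.

Dixon, J. D., and Mortimer, B. 1996. *Permutation Groups*. Springer.

Fine, N. J., and Wilf, H. S. 1965. Uniqueness theorems for periodic functions. *Proceedings of the American Mathematical Society* 16.

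Holtzen, S.; Millstein, T.; and Van den Broeck, G. 2019. Generating and sampling orbits for lifted probabilistic inference. In *Proceedings of UAI*. arXiv:1903.04672.

Kantor, W. M., and Luks, E. M. 1990. Computing in quotient groups. In *Proceedings of STOC*.

Lubiw, A. 1981. Some NP-complete problems similar to graph isomorphism. *SIAM Journal on Computing* 10.

Maróti, A. 2002. On the orders of primitive groups. *Journal of Algebra* 258.

Mathon, R. 1979. A note on the graph isomorphism counting problem. *Information Processing Letters* 8.

Niepert, M., and Van den Broeck, G. 2014. Tractability through exchangeability: A new perspective on efficient probabilistic inference. In *Proceedings of AAAI*. arXiv:1401.1247.

Richardson, M., and Domingos, P. 2006. Markov logic networks. *Machine Learning* 62.

Schaefer, T. J. 1978. The complexity of satisfiability problems. In *Proceedings of STOC*.

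Seress, Á. 2003. *Permutation Group Algorithms*. Cambridge University Press.
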